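\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\ah}{\vec{a}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\DES}{\mathit{DES}}
\newcommand{\FR}{\mathit{FR}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{An Adaptive Procedure Converging to Forgiving Correlated Equilibria in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The published adaptive procedures for forgiving correlated equilibria have worst-case costs that are exponential in the depth of the game. We give a procedure whose regret, running time and memory are polynomial in every finite game of perfect recall. Its guarantee holds against arbitrary opponents, and separately for every information set and every history of recommendations, including histories seen only after disobeying the mediator many times. If a history has occurred $N$ times, the regret on those occasions against all deviation plans is $\tilde O(AH^{5/2}\sqrt{mN})$. Here $m$ is the player's number of infoset action pairs, $A$ is her largest number of actions and $H$ is her depth. The dependence on $m$ and $N$ is optimal up to logarithms. When all players use the procedure, every inequality defining a forgiving correlated equilibrium holds to within $\epsilon$ after $\tilde O(A^2H^5m/\epsilon^2)$ timesteps. The procedure responds to a forecast with a small bias toward actions that lead to larger subtrees. A variation needs only the player's own path of play and realized payoff.
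\end{abstract}

\section{Introduction}

A learning procedure makes an equilibrium plausible only if it gets there in a reasonable amount of time. If the number of repetitions it needs is exponential in the size of the game, then its limit says little about what players will do, and the procedure is of little use as an algorithm.

For normal-form games the situation is satisfactory. Players who best respond to calibrated forecasts (Foster and Vohra 1997) approach the set of correlated equilibria, and players who match their regrets (Hart and Mas-Colell 2000) do so at a polynomial rate. Both procedures are uncoupled, and each player's guarantee holds whatever the others do. For extensive-form games, the tree decomposition of Zinkevich et al.\ (2007) led to polynomial procedures (Celli et al.\ 2020; Farina et al.\ 2022) for the extensive-form correlated equilibrium of von Stengel and Forges (2008). In that concept, a player who disobeys the mediator gets no further advice.

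The forgiving correlated equilibrium of H.~Zhang (2022) requires that the advice continue and remain worth following. Morrill et al.\ (2021) independently introduced the concept, under the name behavioral correlated equilibrium. Both papers give learning procedures, and Song, Mei and Bai (2022) sharpen the bounds for the same class of deviations. All three pay for the number of recommendation histories that a player can see at one infoset, which can be $A^H$ with $A$ actions and depth $H$. In an unbalanced tree this is exponential in the size of the game. Section~\ref{sec:slow} gives a game with $H$ infosets in which the procedure of H.~Zhang (2022) needs $2^H$ timesteps.

This paper removes the exponential cost. Consider any infoset and any recommendation history there, and suppose that the history has occurred $N$ times. Theorem~\ref{thm:main} shows that, with probability $1-\delta$ over $T$ timesteps and against any opponents, no deviation plan would have gained more than
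\[
O\Big(AH^{5/2}\sqrt{mN\log(mT/\delta)}\Big)
\]
on those occasions, where $m$ counts the player's infoset action pairs. The plan may use all the recommendations it receives later. Taking $N\le T$ gives polynomial convergence in the inequalities that define the equilibrium. The dependence on $N$ gives more: advice is nearly optimal \emph{conditional} on a history as soon as that history has occurred polynomially many times, even if it makes up a tiny fraction of play.

The difficulty is that a player who keeps disobeying collects a long string of recommendations. This string may identify the timestep, and with it the opponents' play. Our procedure makes that information costly to collect. The player forecasts her payoffs and responds with a bonus for actions that lead to larger subtrees. An action with a small subtree is then recommended only when it beats the larger ones by a margin. A deviator who ignores it in order to stay in a large subtree gives up this margin, and we show that the margins offset what she learns.

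The closest work on the equilibrium itself is by B.~H.~Zhang and Sandholm (2024). They compute a forgiving correlated equilibrium in polynomial time by repairing an extensive-form correlated equilibrium. Their repair uses future play to change past recommendations, so it is not an adaptive procedure. They ask for polynomial dynamics under an error measure that adds up the violations over all histories at an infoset. Our polynomial bounds are for the individual inequalities of H.~Zhang (2022), and we do not claim one for that sum (see Section~\ref{sec:bce}). The swap regret algorithms of Dagan et al.\ (2024) and Peng and Rubinstein (2024) allow arbitrary deviations at the start of the game, but use $m^{\tilde O(1/\epsilon)}$ timesteps.

Our forecaster is assembled from known ideas. Noarov et al.\ (2023) construct forecasts whose bias on each of polynomially many events scales with the square root of its count, and apply them to causal deviations in extensive-form games. Farina and Perdomo (2026) obtain multicalibrated forecasts from the expected variational inequalities of B.~H.~Zhang et al.\ (2025). The new ingredients here are the biased response and the inequality of Section~\ref{sec:decomp}, which converts accuracy on exponentially many events into polynomial regret.

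\section{Notation}
\label{sec:notation}

The game is finite, has perfect recall, and has payoffs in $[0,1]$. Chance moves are allowed. We fix one player, and all infosets below are hers.

Let $A(I)$ be the set of actions at $I$. Let $\Succ(I,b)$ be the set of infosets at which she can move next after playing $b$ at $I$, and let $\DES(I)$ consist of $I$ and its descendants. Define the \emph{sizes}
\[
m(I,b)=1+\sum_{J\in\Succ(I,b)}m(J),\qquad m(I)=\sum_{b\in A(I)}m(I,b)=\sum_{J\in \DES(I)}|A(J)|.
\]
Put $m=\sum_I|A(I)|$ and $A=\max_I|A(I)|$. The \emph{height} of $I$ is the largest number of her infosets on a path starting at $I$, and $H$ is the largest height. The notation $\tilde O$ hides logarithmic factors.

A pure strategy $x$ specifies an action $x(I)$ at every infoset, including those that $x$ avoids. If $I_1,\dots,I_j$ are the proper ancestors of $I$ in order, the \emph{signal history} and the \emph{partial signal history} at $I$ are
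\[
S(x,I)=(x(I_1),\dots,x(I_j),x(I)),\qquad S(x,I)_{-1}=(x(I_1),\dots,x(I_j)).
\]
A \emph{deviation plan} $d$ assigns an action $d(I,\ah)\in A(I)$ to each infoset $I$ and signal history $\ah$ at $I$. It turns $x$ into the strategy $d[x]$ given by $d[x](I)=d(I,S(x,I))$. When a profile $s$ appears in place of $x$, we mean our player's component. We write $I\to_x J$ if $J\in\DES(I)$ and $x$ takes all the actions leading from $I$ to $J$. In particular $I\to_x I$.

The strategies of the other players in a profile $s$ determine a vector $y(s)=(r,g)$. The number $r(I)$ is the probability, over chance, that $I$ is reached if our player plays to reach it. Suppose that she also plays $b$ there. Then $g(I,b)$ is the expectation of her payoff times the indicator that $I$ is reached and this move is her last. We call $r(I)$ and the numbers $g(I,b)$ the \emph{coordinates of $I$}. There are at most $2m$ coordinates in total, and $y(s)$ lies in the polytope
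\[
\Y=\Big\{(r,g)\text{ with entries in }[0,1]\;:\; g(I,b)+\sum_{J\in\Succ(I,b)}r(J)\le r(I)\ \text{ for all }I,b\Big\}.
\]
For $y\in\Y$, the value of playing to $I$ and then following $x$ is
\[
u_y(I,x)=g(I,x(I))+\sum_{J\in\Succ(I,x(I))}u_y(J,x)=\sum_{J:\,I\to_xJ}g(J,x(J)).
\]
Induction on the height gives
\begin{equation}
\label{eq:flow}
0\le u_y(I,x)\le r(I),\qquad \sum_{J:\,I\to_xJ}r(J)\le H\,r(I).
\end{equation}
Without chance moves, $r(I)$ is the reachability indicator $R(s,I)$ of H.~Zhang (2022), and $u_y(I,x)$ is that indicator times his utility $u(I,x,s)$.

The game is repeated, and $s^t$ is the pure profile played at timestep $t$. Write $y^t=y(s^t)=(r^t,g^t)$ and $u^t=u_{y^t}$. The opponents may react to the past in any way, but given the past, $y^t$ is independent of our player's current randomization. After playing, she receives an estimate $\hat y^t$ with entries in $[0,B]$, for a known $B\ge1$. Its expectation, given the past, $y^t$ and the randomness that selected her strategy, is $y^t$. A player who can evaluate her counterfactual payoffs has $B=1$, whether she averages over chance or uses one sampled strategy of chance. Larger values of $B$ are needed only in Section~\ref{sec:bandit}.

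A \emph{cell} is a pair $(I,\ah)$ of an infoset and a signal history. A \emph{context} is a pair $(I,p)$ of an infoset and a partial signal history. They \emph{occur} at timestep $t$ if $S(s^t,I)=\ah$ or $S(s^t,I)_{-1}=p$ respectively, whether or not $I$ is reached. The occurrences of the context $(I,p)$ are partitioned among the cells $(I,(p,a))$, $a\in A(I)$. Moreover, for every action $b$ and every $J\in\Succ(I,b)$, the context $(J,\ah)$ occurs exactly when the cell $(I,\ah)$ does.

\section{Approximate Equilibria in Extensive-Form Games}

\subsection{Forgiving Correlated Equilibria}

\begin{definition}[Forgiving Correlated Equilibrium]
\label{def:fce}
A distribution $h$ over pure profiles is an \emph{$\epsilon$-forgiving correlated equilibrium} if, for every player,
\[
\max_{I}\max_{\ah}\max_d\ \sum_s h(s)\,\mathbf 1(S(s,I)=\ah)\,\big(u_{y(s)}(I,d[s])-u_{y(s)}(I,s)\big)\le\epsilon .
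\]
\end{definition}

The case $\epsilon=0$ is the definition of H.~Zhang (2022). Keeping only the histories whose earlier recommendations lead to $I$ gives his inequalities for autonomous correlated equilibria. Restricting further to plans that ignore later signals gives those for extensive-form correlated equilibria. Our bounds therefore cover both.

\begin{definition}[Forgiving Regrets]
For a cell $c=(I,\ah)$, let $c[t]$ be the set of timesteps $\tau\le t$ at which it occurs. Define
\[
\FR^t(c)=\max_d\sum_{\tau\in c[t]}\big(u^\tau(I,d[s^\tau])-u^\tau(I,s^\tau)\big),\qquad N^t(c)=\sum_{\tau\in c[t]}r^\tau(I).
\]
\end{definition}

Thus $N^t(c)$ counts the occurrences of $c$, weighted by reachability. Obedience is a deviation plan, so \eqref{eq:flow} gives $0\le\FR^t(c)\le N^t(c)\le t$. Let $h^t$ be the empirical distribution of $s^1,\dots,s^t$. If a mediator draws from $h^t$, then $\FR^t(c)/N^t(c)$ is the largest conditional expected gain available to a player who has arrived at $I$ and heard $\ah$.

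\begin{prop}
\label{prop:eq}
The distribution $h^t$ is an $\epsilon$-forgiving correlated equilibrium if and only if $\FR^t(c)\le\epsilon t$ for every cell of every player. If all these regrets are $o(t)$, the distance from $h^t$ to the set of forgiving correlated equilibria tends to $0$.
\end{prop}

\begin{proof}
For the first claim, substitute $h^t$ in Definition~\ref{def:fce}. For the second, the left side of that definition is continuous in $h$, so every limit point of $(h^t)$ is an equilibrium. The set of distributions is compact, and the claim follows.
\end{proof}

\subsection{Behavioral Correlated Equilibria}
\label{sec:bce}

The $\epsilon$-behavioral correlated equilibrium of B.~H.~Zhang and Sandholm (2024) requires $\sum_{\ah}\FR^t(I,\ah)\le\epsilon t$ at every infoset. This agrees with Definition~\ref{def:fce} at $\epsilon=0$ and is stricter otherwise. If $Z$ distinct signal histories have occurred at $I$, then Theorem~\ref{thm:main} with $B=1$ and the Cauchy--Schwarz inequality bound this sum by $\tilde O(AH^{5/2}\sqrt{mZt})$. Since $Z\le A^H$, our procedure also converges in that measure, within $\mathrm{poly}(m,A^H,1/\epsilon)$ timesteps as earlier procedures do.

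\subsection{A Slow Example}
\label{sec:slow}

The exponential cost of the original procedure already shows up under Definition~\ref{def:fce}. Consider one player with a chain of $H$ infosets. At each she may \emph{stop}, receiving $0$, or \emph{go}. Going $H$ times pays $1$. The procedure of H.~Zhang (2022) runs a separate Hart--Mas-Colell learner in each context, with an arbitrary initial action. Take that action to be \emph{stop}.

Consider a context with $j$ infosets remaining, its own included. We claim that the first occurrence at which all $j$ recommendations are \emph{go} is no earlier than its $2^j$-th. For $j=1$ this holds because the first recommendation is \emph{stop}. For $j>1$, the learner leaves \emph{stop} only after an occurrence at which it recommended \emph{stop} and all later recommendations were \emph{go}. By induction this takes $2^{j-1}$ occurrences of the context that follows \emph{stop}. The context that follows \emph{go} then needs $2^{j-1}$ occurrences of its own.

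For $t<2^H$ the player has therefore earned nothing, while always going earns $1$ each time. One of the two cells at the first infoset has $\FR^t\ge t/2$.

\section{From Global Regrets to Local Forecast Errors}
\label{sec:decomp}

This section is deterministic. We suppose that at each timestep the player has a forecast $z^t=(\rho^t,f^t)\in\Y$ of the vector $y^t=(r^t,g^t)$. We describe her response to it, and bound her forgiving regrets in terms of the forecast errors in single cells. Fix a parameter $\kappa>0$ and put
\[
D=7AH^{3/2}.
\]

\subsection{The Biased Response}
\label{sec:response}

Backward induction on the forecast defines
\[
Q^t(I,b)=f^t(I,b)+\sum_{J\in\Succ(I,b)}V^t(J),\qquad V^t(I)=\max_bQ^t(I,b),\qquad \Gamma^t(I,b)=V^t(I)-Q^t(I,b).
\]
All three lie in $[0,\rho^t(I)]$, because $z^t\in\Y$. The number $\Gamma^t(I,b)$ is the forecast cost of playing $b$.

The \emph{mass} $n^t(c)$ of a cell $c$ at $I$ is $\sum_{\tau\in c[t]}\rho^\tau(I)$. The mass $\bar n^t(I,p)$ of a context is the same sum over its own occurrences, so $\bar n^t(I,p)=\sum_a n^t(I,(p,a))$.

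The player fills in her strategy from the top of the tree down. On coming to $I$ she knows $p=S(s^t,I)_{-1}$, and hence $\bar n^t(I,p)$, which includes the current term $\rho^t(I)$. If $\rho^t(I)=0$, she picks an action of largest size. Otherwise she picks
\begin{equation}
\label{eq:rule}
s^t(I)\in\operatorname*{argmax}_{b\in A(I)}\ \left\{Q^t(I,b)+D\kappa\,\rho^t(I)\sqrt{\frac{m(I,b)}{\bar n^t(I,p)}}\right\}.
\end{equation}
Ties are broken in a fixed order. Given the past, her strategy is a function of $z^t$, which we call the \emph{biased response}. The bonus resembles the confidence bonuses of bandit algorithms (Auer, Cesa-Bianchi and Fischer 2002), but it is not used for exploration.

We need two consequences of the rule. Let $a=s^t(I)$. Comparing $a$ with an action that maximizes $Q^t(I,\cdot)$ gives, with $0/0=0$,
\begin{equation}
\label{eq:cheap}
\Gamma^t(I,a)\le D\kappa\sqrt{m(I)}\;\frac{\rho^t(I)}{\sqrt{\bar n^t(I,p)}}.
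\end{equation}
Next, let $b$ be an action with $\Delta=\sqrt{m(I,b)}-\sqrt{m(I,a)}>0$. Then $\rho^t(I)>0$, since $a$ does not have the largest size. Comparing $a$ with $b$ gives
\begin{equation}
\label{eq:margin}
\rho^t(I)\ \ge\ \Gamma^t(I,b)\ \ge\ Q^t(I,a)-Q^t(I,b)\ \ge\ D\kappa\Delta\,\frac{\rho^t(I)}{\sqrt{\bar n^t(I,p)}}.
\end{equation}

\subsection{Local Errors}

\begin{definition}[Accuracy]
The forecasts are \emph{$\kappa$-accurate at time $t$} if, for every cell $c=(I,\ah)$ and every coordinate $k$ of $I$,
\[
\Big|\sum_{\tau\in c[t]}(y_k^\tau-z_k^\tau)\Big|\le\kappa\sqrt{n^t(c)}+\kappa^2 .
\]
\end{definition}

For the rest of this section, assume that the player has used the biased response up to time $t$ and that the forecasts are $\kappa$-accurate at time $t$. We drop the superscript $t$ from $n$, $\bar n$, $N$ and $\FR$. For a cell $c$ at $I$, split the regret as $\FR(c)=E(c)+C(c)$, where
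\[
E(c)=\max_d\sum_{\tau\in c[t]}\big(u^\tau(I,d[s^\tau])-V^\tau(I)\big),\qquad
C(c)=\sum_{\tau\in c[t]}\big(V^\tau(I)-u^\tau(I,s^\tau)\big).
\]
The first term is the excess of the best deviation over the forecast optimum. The second is the cost of obeying.

\subsection{Tree Decomposition}

A deviation plan can spread its timesteps over exponentially many cells. Simply adding up their errors would lose a factor of $\sqrt A$ at every level of the tree. The margin \eqref{eq:margin} prevents this loss.

\begin{prop}
\label{prop:excess}
Let $I$ have height at most $\ell$, where $1\le\ell\le H$. Every cell $c$ at $I$ and every context $(I,p)$ satisfy
\begin{align}
E(c)&\le\kappa\sqrt{2\ell\,m(I)\,n(c)}+\kappa^2m(I),\label{eq:cell}\\
\sum_{a\in A(I)}E(I,(p,a))&\le\kappa\sqrt{2\ell\,m(I)\,\bar n(I,p)}+\kappa^2m(I).\label{eq:context}
\end{align}
\end{prop}

\begin{proof}
We use induction on $\ell$. When $\ell=1$ the sums over successors below are empty, so no hypothesis is needed. Fix $p$ and abbreviate
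\[
c_a=(I,(p,a)),\quad n_a=n(c_a),\quad \bar n=\bar n(I,p),\quad m_b=m(I,b),\quad \phi=\sqrt{2\ell-1}.
\]

\emph{One cell.} A plan $d$ takes the same action $b$ at $I$ at all timesteps in $c_a[t]$. At each of them,
\[
u^\tau(I,d[s^\tau])-V^\tau(I)=\big(g^\tau(I,b)-f^\tau(I,b)\big)+\sum_{J\in\Succ(I,b)}\big(u^\tau(J,d[s^\tau])-V^\tau(J)\big)-\Gamma^\tau(I,b).
\]
Sum this over $c_a[t]$. By accuracy, the first term contributes at most $\kappa\sqrt{n_a}+\kappa^2$. The set $c_a[t]$ is also the set of occurrences of each context $(J,(p,a))$, so the term for $J$ is bounded by \eqref{eq:context} with $\ell-1$. Since the forecasts lie in $\Y$, we have $\sum_J\bar n(J,(p,a))\le n_a$. Also $\sum_Jm(J)=m_b-1$. By Cauchy--Schwarz, the successors together contribute at most
\[
\kappa\sqrt{(2\ell-2)(m_b-1)\,n_a}+\kappa^2(m_b-1).
\]
A second use of Cauchy--Schwarz gives $1+\sqrt{(2\ell-2)(m_b-1)}\le\phi\sqrt{m_b}$. Therefore
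\begin{equation}
\label{eq:step}
E(c_a)\le\max_{b\in A(I)}P(a,b),\qquad\text{where}\quad P(a,b)=\phi\kappa\sqrt{m_bn_a}+\kappa^2m_b-\sum_{\tau\in c_a[t]}\Gamma^\tau(I,b).
\end{equation}
As $\Gamma^\tau\ge0$ and $m_b\le m(I)$, this proves \eqref{eq:cell}.

\emph{Replacing $m_b$ by $m_a$.} We claim that
\begin{equation}
\label{eq:swap}
E(c_a)\le\phi\kappa\sqrt{m_an_a}+\kappa^2m_a+\frac{\phi^2/4+2}{D}\,\kappa\sqrt{m(I)\,\bar n}.
\end{equation}
If $c_a$ has never occurred, then $E(c_a)=0$ and the claim holds. Otherwise we bound each $P(a,b)$ by the right side. This is immediate when $m_b\le m_a$, so suppose that $\Delta=\sqrt{m_b}-\sqrt{m_a}>0$. Apply \eqref{eq:margin} at each $\tau\in c_a[t]$. Masses only increase with time, so
\[
\sum_{\tau\in c_a[t]}\Gamma^\tau(I,b)\ge\frac{D\kappa\Delta\,n_a}{\sqrt{\bar n}}
\qquad\text{and}\qquad D\kappa\Delta\le\sqrt{\bar n}.
\]
The second inequality compares the two ends of \eqref{eq:margin} at any one occurrence. It follows that
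\begin{align*}
P(a,b)-\phi\kappa\sqrt{m_an_a}-\kappa^2m_a
&\le\kappa\Delta\Big(\phi\sqrt{n_a}-\frac{Dn_a}{\sqrt{\bar n}}\Big)+\kappa^2\Delta\big(\sqrt{m_a}+\sqrt{m_b}\big)\\
&\le\kappa\sqrt{m(I)}\cdot\frac{\phi^2\sqrt{\bar n}}{4D}+\kappa\cdot\frac{\sqrt{\bar n}}{D}\cdot2\sqrt{m(I)}.
\end{align*}
In the last line we maximized a quadratic in $\sqrt{n_a}$ and used $\Delta\le\sqrt{m(I)}$. This proves \eqref{eq:swap}.

\emph{Summing over recommendations.} We have $\sum_am_a=m(I)$ and $\sum_a\sqrt{m_an_a}\le\sqrt{m(I)\bar n}$. Hence
\[
\sum_aE(c_a)\le\Big(\phi+\frac{A(\phi^2/4+2)}{D}\Big)\kappa\sqrt{m(I)\,\bar n}+\kappa^2m(I).
\]
Finally $\phi^2/4+2=\ell/2+7/4\le9H/4$, so
\[
\frac{A(\phi^2/4+2)}{D}\le\frac{9}{28\sqrt H}\le\frac1{2\sqrt{2H}}\le\sqrt{2\ell}-\sqrt{2\ell-1}.
\]
This proves \eqref{eq:context}.
\end{proof}

The bonus also distorts the play of an obedient player. She meets only one context at each infoset, which keeps the distortion small.

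\begin{prop}
\label{prop:obey}
Every cell $c$ at $I$ satisfies
\[
C(c)\le(2DH+\sqrt H)\,\kappa\sqrt{m(I)\,n(c)}+\kappa^2m(I).
\]
\end{prop}

\begin{proof}
Unrolling the definitions of $V^\tau$ and $u^\tau$ along $s^\tau$ gives
\begin{equation}
\label{eq:unroll}
V^\tau(I)-u^\tau(I,s^\tau)=\sum_{J:\,I\to_{s^\tau}J}\Big(\Gamma^\tau(J,s^\tau(J))+f^\tau(J,s^\tau(J))-g^\tau(J,s^\tau(J))\Big).
\end{equation}
For $J\in\DES(I)$, let $\mathcal T_J=\{\tau\in c[t]:I\to_{s^\tau}J\}$ and $\nu_J=\sum_{\tau\in\mathcal T_J}\rho^\tau(J)$. Applying \eqref{eq:flow} to the forecasts gives $\sum_J\nu_J\le Hn(c)$.

The partial signal history at $J$ is constant on $\mathcal T_J$: its entries above $I$ are fixed by $c$, and the others are the actions leading from $I$ to $J$. At each $\tau\in\mathcal T_J$, the mass of this context is thus at least the part of the sum $\nu_J$ accumulated up to and including $\tau$. Nonnegative numbers satisfy $\sum_i\alpha_i/\sqrt{\alpha_1+\dots+\alpha_i}\le2\sqrt{\sum_i\alpha_i}$, so \eqref{eq:cheap} yields
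\[
\sum_{\tau\in\mathcal T_J}\Gamma^\tau(J,s^\tau(J))\le2D\kappa\sqrt{m(J)\,\nu_J}.
\]
Membership of $\tau\le t$ in $\mathcal T_J$ is determined by $S(s^\tau,J)$. Hence $\mathcal T_J$ is the disjoint union of the sets $c'[t]$ for at most $|A(J)|$ cells $c'$ at $J$. The action $s^\tau(J)$ is constant on each. Accuracy and Cauchy--Schwarz give
\[
\sum_{\tau\in\mathcal T_J}\big(f^\tau(J,s^\tau(J))-g^\tau(J,s^\tau(J))\big)\le\kappa\sqrt{|A(J)|\,\nu_J}+\kappa^2|A(J)|.
\]
By \eqref{eq:unroll}, $C(c)$ is at most the sum of these two bounds over $J\in\DES(I)$. Apply Cauchy--Schwarz once more, using $\sum_Jm(J)\le Hm(I)$ and $\sum_J|A(J)|=m(I)$.
\end{proof}

\subsection{Forgiving Regret Inequality}

\begin{prop}
\label{prop:ineq}
Every cell $c$ at $I$ satisfies $\FR(c)\le19AH^{5/2}\kappa\sqrt{m(I)\,N(c)}$.
\end{prop}

\begin{proof}
Write $n=n(c)$, $N=N(c)$ and $G=AH^{5/2}\kappa\sqrt{m(I)}$. Adding \eqref{eq:cell} and Proposition~\ref{prop:obey} gives
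\[
\FR(c)\le\big(14AH^{5/2}+(1+\sqrt2)\sqrt H\big)\kappa\sqrt{m(I)\,n}+2\kappa^2m(I)\le17G\sqrt n+2G^2.
\]
Accuracy for the coordinate $r(I)$ gives $n\le N+\kappa\sqrt n+\kappa^2$. Thus $\sqrt n\le\sqrt N+2\kappa\le\sqrt N+2G$, and
\[
\FR(c)\le17G\sqrt N+36G^2.
\]
If $\sqrt N\ge18G$, this is at most $19G\sqrt N$. Otherwise $\FR(c)\le N\le18G\sqrt N$.
\end{proof}

\section{Main Procedure}

It remains to produce accurate forecasts. Although there may be exponentially many cells, only one per infoset occurs at each timestep. The player can wait until a cell has occurred once before she starts to track it.

\subsection{Procedure}

Fix a horizon $T$ and a confidence parameter $\delta\in(0,1)$, and put
\[
L=\ln(4mT/\delta),\qquad\kappa=24\sqrt{BL}.
\]
A \emph{test} is a tuple $(c,k,\sigma,\eta)$ consisting of a cell $c$, a coordinate $k$ of its infoset, a sign $\sigma\in\{-1,1\}$ and a rate $\eta=2^{-j}/B$, where $j$ is an integer with $4\le2^j\le4T$. The player keeps a list of tests, initially empty, and each listed test has a weight $w$. At timestep $t$ she does the following.

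\begin{enumerate}
\item Let $W$ be the total weight of the list. For $z\in\Y$ and each coordinate $k$, let $F_k(z)$ be the sum of $\eta\sigma w$ over the listed tests with coordinate $k$ whose cell would occur under the biased response to $z$. Find a finitely supported distribution $\mu$ on $\Y$ such that
\begin{equation}
\label{eq:evi}
\Ex_{z\sim\mu}\langle F(z),y-z\rangle\le W/T\qquad\text{for all }y\in\Y.
\end{equation}
\item Draw $z^t$ from $\mu$, play the biased response to $z^t$, and receive $\hat y^t$.
\item Call a listed test \emph{active} if its cell occurs at this timestep. Multiply the weight of each active test by $1+\eta\sigma(\hat y_k^t-z_k^t)$.
\item For each cell that has just occurred for the first time, add all its tests to the list with weight $1$.
\end{enumerate}

The multipliers lie in $[3/4,5/4]$, so weights stay positive and $\|F(z)\|_1\le W$. Step 3 is the Prod update of Cesa-Bianchi, Mansour and Stoltz (2007), run at several rates. Step 1 is an expected variational inequality, used as in Farina and Perdomo (2026). Such inequalities can be solved by the ellipsoid method (Papadimitriou and Roughgarden 2008; B.~H.~Zhang et al.\ 2025). We include the argument for completeness.

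\begin{lemma}
\label{lem:evi}
For any function $F$ on $\Y$ with $\|F(z)\|_1\le W$, a distribution satisfying \eqref{eq:evi} can be found with $\mathrm{poly}(m,\log T)$ evaluations of $F$ and arithmetic operations.
\end{lemma}

\begin{proof}
Let $q\le2m$ be the number of coordinates and let $\theta=1/(2T)$. The polytope $\Y$ contains the box in which $r(I)\in[(4m)^{-j},2(4m)^{-j}]$ and $g(I,b)\in[0,(4m)^{-j}/2]$ whenever $I$ has $j-1$ proper ancestors. Its volume is therefore at least $v=((4m)^{-H}/2)^q$.

Run the central-cut ellipsoid method from a ball containing $[0,1]^q$. At a center $z\notin\Y$, cut with a violated constraint of $\Y$. At a center $z\in\Y$ with $F(z)=0$, return the point mass at $z$. At any other center, record $z$ and keep the halfspace $\{y:\langle F(z),y-z\rangle\ge0\}$. After $\mathrm{poly}(m,\log T)$ steps, the volume of the ellipsoid is less than $\theta^qv$.

Take any $y\in\Y$. The subset $(1-\theta)y+\theta\Y$ of $\Y$ has volume at least $\theta^qv$, so it contains a point $y'$ outside the final ellipsoid. Some recorded $z$ then has $\langle F(z),y'-z\rangle<0$. Since $\|y-y'\|_\infty\le\theta$, this $z$ has $\langle F(z),y-z\rangle\le\theta W$. By the minimax theorem, one distribution on the recorded points achieves the bound $\theta W$ in expectation for all $y\in\Y$. Finding it is a linear program of polynomial size, and a solution with additive error $\theta W$ satisfies \eqref{eq:evi}.
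\end{proof}

\subsection{Proof of Convergence}

\begin{prop}
\label{prop:accurate}
Against any opponents, with probability at least $1-\delta$ the forecasts are $\kappa$-accurate at every time $t\le T$.
\end{prop}

\begin{proof}
There are at most $2m$ coordinates, two signs and $1+\lfloor\log_2T\rfloor\le T$ rates. So at most $4mT$ tests are added per timestep, and at most $M=4mT^2$ in all. We use Ville's inequality: a nonnegative supermartingale starting at $M$ ever exceeds $2M/\delta$ with probability at most $\delta/2$.

Let $\Phi_t$ be the total weight after timestep $t$, plus $M$, minus the number of listed tests. Then $\Phi_0=M$, and adding a test does not change $\Phi_t$. Given the past and $y^t$, the forecast has law $\mu$ and the estimate is unbiased. By \eqref{eq:evi},
\[
\Ex[\Phi_t-\Phi_{t-1}\mid\text{past},y^t]=\Ex_{z\sim\mu}\langle F(z),y^t-z\rangle\le\Phi_{t-1}/T.
\]
Thus $(1+1/T)^{-t}\Phi_t$ is a nonnegative supermartingale. With probability at least $1-\delta/2$, every weight satisfies $w\le2eM/\delta$ at all times.

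To pass from the estimates to the true vectors, attach to each listed test the number
\[
w'=\frac1w\exp\Big(\sum_{\tau\text{ active}}\big[\eta\sigma(y_k^\tau-z_k^\tau)-2\eta^2B(y_k^\tau+z_k^\tau)\big]\Big),
\]
where the sum runs over the timesteps so far at which the test was active. This number is $1$ when the test is added. At an active timestep, condition on the past, $y^\tau$ and $z^\tau$, and let $\xi=\eta\sigma(\hat y_k^\tau-z_k^\tau)$. Then $|\xi|\le1/4$ and
\[
\Ex\xi^2\le\eta^2\big(\Ex(\hat y_k^\tau)^2+(z_k^\tau)^2\big)\le\eta^2B(y_k^\tau+z_k^\tau).
\]
Consequently
\[
\Ex\frac1{1+\xi}\le1-\Ex\xi+2\Ex\xi^2\le\exp\big(-\eta\sigma(y_k^\tau-z_k^\tau)+2\eta^2B(y_k^\tau+z_k^\tau)\big).
\]
So the analogue of $\Phi_t$ built from the numbers $w'$ is a nonnegative supermartingale. With probability at least $1-\delta/2$, we have $w'\le2M/\delta$ for every test at all times. When both events hold, every listed test satisfies, at all times,
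\begin{equation}
\label{eq:test}
\sum_{\tau\text{ active}}\big[\eta\sigma(y_k^\tau-z_k^\tau)-2\eta^2B(y_k^\tau+z_k^\tau)\big]=\ln(ww')\le\ln(4eM^2/\delta^2)\le4L.
\end{equation}

Now fix $t$, a cell $c$ at $I$ that has occurred, and a coordinate $k$ of $I$. Put $n=n^t(c)$. The tests of $c$ were active at all its occurrences but the first. Let $\beta=|\sum(y_k^\tau-z_k^\tau)|$, summed over those timesteps. Since $z_k^\tau\le\rho^\tau(I)$, we have $\sum z_k^\tau\le n$ and $\sum y_k^\tau\le n+\beta$. For the appropriate sign, \eqref{eq:test} gives $\eta\beta\le4L+2\eta^2B(2n+\beta)$. As $\eta B=2^{-j}\le1/4$, this implies
\[
\beta\le8BL\,2^j+8n\,2^{-j}.
\]
Take the least $j$ with $2^j\ge\max\{4,\sqrt{n/(BL)}\}$. Then $2^j\le\max\{4,2\sqrt{n/(BL)}\}\le4T$, so this rate is available, and $\beta\le24\sqrt{BLn}+32BL$. The first occurrence adds at most $1$, so the total error is at most $\kappa\sqrt n+\kappa^2$. Cells that have not occurred have no error.
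\end{proof}

Propositions~\ref{prop:ineq} and~\ref{prop:accurate} together give the main result.

\begin{theorem}
\label{thm:main}
Suppose that a player follows the procedure and the other players behave arbitrarily. With probability at least $1-\delta$, simultaneously for all $t\le T$, all her infosets $I$ and all signal histories $\ah$ at $I$,
\[
\FR^t(I,\ah)\le456\,AH^{5/2}\sqrt{B\,m(I)\,N^t(I,\ah)\,\ln(4mT/\delta)}.
\]
\end{theorem}

In the following corollaries $B=1$. In statements about all players, $A$, $H$ and $m$ are maxima over the players.

\begin{corollary}
If all players follow the procedure with a suitable $T=\tilde O(A^2H^5m/\epsilon^2)$, then $h^T$ is an $\epsilon$-forgiving correlated equilibrium with probability at least $1-\delta$. For any horizon $T$, on the event of Theorem~\ref{thm:main}, the conditional gain $\FR^t(c)/N^t(c)$ is at most $\epsilon$ at every cell with $N^t(c)\ge456^2A^2H^5mL/\epsilon^2$.
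\end{corollary}

\begin{proof}
For the first claim, divide $\delta$ among the players, use $N^T\le T$, and apply Proposition~\ref{prop:eq}. For the second, divide the bound of the theorem by $N^t(c)$.
\end{proof}

\begin{corollary}
Let a player restart the procedure at each timestep $2^j$, $j\ge0$, with horizon $2^j$ and confidence parameter $\delta2^{-j-1}$. With probability at least $1-\delta$, for all $t\ge1$ and all her cells,
\[
\FR^t(I,\ah)\le456\,AH^{5/2}\sqrt{m(I)\,N^t(I,\ah)\,(1+\log_2t)\ln(8mt^2/\delta)}.
\]
If all players do this, then $h^t$ converges almost surely to the set of forgiving correlated equilibria.
\end{corollary}

\begin{proof}
The regret is at most the sum of the regrets of the separate runs, of which there are at most $1+\log_2t$. Apply the theorem to each run and use Cauchy--Schwarz. The failure probabilities sum to at most $\delta$. By the Borel--Cantelli lemma, almost surely only finitely many runs fail, and they contribute a finite amount of regret. All regrets are then $o(t)$, and Proposition~\ref{prop:eq} applies.
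\end{proof}

\subsection{Time and Memory Usage}

We count operations on real numbers, including square roots. The player stores only the contexts and cells that have occurred, linked as a forest, together with their masses and tests. This takes $O(mT\log(2T))$ numbers. One evaluation of $F$ consists of a backward pass to compute $Q$ and a forward pass to compute the response and read the relevant weights, which takes $O(m\log(2T))$ operations. By Lemma~\ref{lem:evi}, a timestep costs $\mathrm{poly}(m,\log T)$ operations. The time and memory needed to reach an $\epsilon$-forgiving correlated equilibrium are thus polynomial in the size of the game and $1/\epsilon$, however unbalanced the tree is.

\subsection{Optimality}

The standard coin-guessing argument shows that the factor $\sqrt{mN}$ in Theorem~\ref{thm:main} cannot be improved. We do not know the best powers of $A$ and $H$.

\begin{prop}
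For every $X\ge1$ there is a game with $A=H=2$ and $m=2X+1$, and an opponent, such that every procedure has $\Ex\,\FR^T(c)\ge\sqrt{XT/8}$ at a cell $c$ with $N^T(c)=T$, for every multiple $T$ of $X$.
\end{prop}

\begin{proof}
The player first makes a forced move, whose only cell is $c$. The opponent then chooses an index in $\{1,\dots,X\}$ and a bit. The player sees the index, guesses the bit, and earns $1$ if she is right. Let the opponent cycle through the indices and use independent fair bits. The player earns $T/2$ in expectation. For each index, the best fixed guess in hindsight earns $T/(2X)+|Y|/2$, where $Y$ is a sum of $T/X$ independent signs. Khintchine's inequality gives $\Ex|Y|\ge\sqrt{T/(2X)}$. Sum over the indices.
\end{proof}

\section{Payoff-Only Variation}
\label{sec:bandit}

Now suppose that the player cannot evaluate counterfactual payoffs. She knows her own tree of infosets, and after each timestep she learns only which of them she visited and what payoff she received.

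\subsection{Payoff-Only Procedure}

Fix $\gamma\in(0,1]$ and run the main procedure with $B=m/\gamma$. With probability $1-\gamma$, the player uses the biased response and sets $\hat y^t=0$. With probability $\gamma$, she \emph{explores} instead. She draws one of her $m$ pairs $(I,b)$ uniformly and uses a fixed strategy that plays to $I$ and takes $b$ there. She then sets
\[
\hat r^t(I)=\frac{B}{|A(I)|}\,\mathbf 1(I\text{ was reached}),\qquad
\hat g^t(I,b)=B\cdot(\text{her payoff})\cdot\mathbf 1(\text{her last move was $b$ at $I$}),
\]
and sets all other entries to $0$. In both cases she updates masses and tests as though she had played the biased response.

\subsection{Convergence Results}

\begin{prop}
Against any opponents, with probability at least $1-2\delta$, the strategies she actually plays satisfy
\[
\max_c\FR^T(c)\le456\,AH^{5/2}m\sqrt{LT/\gamma}+2\gamma T+2\sqrt{LT}.
\]
If all players use this variation with $\gamma=\epsilon/4$, where $0<\epsilon\le 1$, then $h^T$ is an $\epsilon$-forgiving correlated equilibrium with high probability for a suitable $T=\tilde O(A^2H^5m^2/\epsilon^3)$.
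\end{prop}

\begin{proof}
Each pair $(I,b)$ is explored with probability $1/B$, independently of the past, $z^t$ and $y^t$. Hence $\hat y^t$ has entries in $[0,B]$ and conditional expectation $y^t$, where $y^t$ comes from the strategies that the opponents actually play. Theorem~\ref{thm:main} therefore applies to the sequence of biased responses, and bounds its regrets by the first term.

By Hoeffding's inequality, with probability at least $1-e^{-2L}\ge1-\delta$ she explores at most $\gamma T+\sqrt{LT}$ times. For a fixed cell and plan, each timestep contributes a number in $[-1,1]$ to the sum defining $\FR^T$. Replacing her strategy at one timestep, with the vectors $y^t$ held fixed, thus changes that sum by at most $2$. This gives the other two terms. The last claim follows from Proposition~\ref{prop:eq} and a union bound over the players.
\end{proof}

\section*{References}
\begingroup
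\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Auer, P., N. Cesa-Bianchi and P. Fischer. 2002. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning} 47.

Celli, A., A. Marchesi, G. Farina and N. Gatti. 2020. No-regret learning dynamics for extensive-form correlated equilibrium. \emph{NeurIPS}.

Cesa-Bianchi, N., Y. Mansour and G. Stoltz. 2007. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning} 66.

Dagan, Y., C. Daskalakis, M. Fishelson and N. Golowich. 2024. From external to swap regret 2.0: An efficient reduction for large action spaces. \emph{STOC}.

Farina, G., A. Celli, A. Marchesi and N. Gatti. 2022. Simple uncoupled no-regret learning dynamics for extensive-form correlated equilibrium. \emph{Journal of the ACM} 69.

Farina, G. and J. C. Perdomo. 2026. An efficient black-box reduction from online learning to multicalibration, and a new route to $\Phi$-regret minimization. arXiv:2604.19592.

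Foster, D. and R. Vohra. 1997. Calibrated learning and correlated equilibrium. \emph{Games and Economic Behavior} 21.

Hart, S. and A. Mas-Colell. 2000. A simple adaptive procedure leading to correlated equilibrium. \emph{Econometrica} 68.

Morrill, D., R. D'Orazio, M. Lanctot, J. R. Wright, M. Bowling and A. Greenwald. 2021. Efficient deviation types and learning for hindsight rationality in extensive-form games. \emph{ICML}. Corrected version: arXiv:2102.06973.

Noarov, G., R. Ramalingam, A. Roth and S. Xie. 2023. High-dimensional prediction for sequential decision making. arXiv:2310.17651.

Papadimitriou, C. and T. Roughgarden. 2008. Computing correlated equilibria in multi-player games. \emph{Journal of the ACM} 55.

Peng, B. and A. Rubinstein. 2024. Fast swap regret minimization and applications to approximate correlated equilibria. \emph{STOC}.

Song, Z., S. Mei and Y. Bai. 2022. Sample-efficient learning of correlated equilibria in extensive-form games. arXiv:2205.07223.

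von Stengel, B. and F. Forges. 2008. Extensive-form correlated equilibrium: Definition and computational complexity. \emph{Mathematics of Operations Research} 33.

Zhang, B. H., I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer and T. Sandholm. 2025. Expected variational inequalities. arXiv:2502.18605.

Zhang, B. H. and T. Sandholm. 2024. On the outcome equivalence of extensive-form and behavioral correlated equilibria. \emph{AAAI}. arXiv:2402.05245.

Zhang, H. 2022. A simple adaptive procedure converging to forgiving correlated equilibria. arXiv:2207.06548.

Zinkevich, M., M. Johanson, M. Bowling and C. Piccione. 2007. Regret minimization in games with incomplete information. \emph{NeurIPS}.

\endgroup
\end{document}
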